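# A Direct Proof of Efficiency for Debiased Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum-entropy inverse reinforcement learning and Gumbel-shock dynamic discrete choice, many counterfactual quantities are smooth functionals of the log behavior policy and the transition kernel. Van der Laan, Bibaut, and Kallus (2025) derived the efficient influence function of such functionals and showed that a one-step estimator attains the efficiency bound. We give a short, self-contained proof of this result under the same assumptions. At a uniformly random time, the policy and the kernel are ratios of bounded marginal densities, so one elementary lemma differentiates both along every regular submodel. The influence function is then obtained by conditioning, and it is efficient because it is itself a score. The argument needs no description of the tangent space of the trajectory model, no orthogonality relations across time, and no Hellinger stability bound. It also yields the influence function under reward normalization.

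## 1 Introduction

Records of sequential behavior show what an agent chose but usually not what the choice was worth. Inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) supply the missing link through a model of optimal behavior. Under entropy regularization or Gumbel utility shocks, the choice rule is a softmax, which can be inverted to learn about the reward (Rust, 1987; Hotz and Miller, 1993; Ziebart et al., 2008).

Van der Laan, Bibaut, and Kallus (2025), henceforth VBK, use this inversion to write policy-value differences and features of normalized rewards as functionals of the log behavior policy and the transition kernel. Their main result is that every sufficiently smooth functional of this kind has an explicit efficient influence function (EIF), and that a debiased estimator attains the resulting bound. These are their Theorems 3 and 6, linked by the von Mises expansion in their Theorem 5.

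The difficulty is that smoothness is assumed only along straight lines in bounded directions, while efficiency concerns all regular submodels for the trajectory. VBK first differentiate along bounded product submodels and identify the gradient through martingale orthogonality. They then characterize the Markov tangent space, show that the target is Lipschitz in Hellinger distance, and apply an extension lemma of Luedtke and Chung (2024). With the analysis of the estimator, the argument uses nine auxiliary lemmas. We show that an arbitrary submodel can be differentiated directly.

### 1.1 Our contributions

We prove Theorems 3, 5, and 6 of VBK at full strength, for every trajectory length. The proof uses one auxiliary lemma, proved here in a paragraph, and invokes no theorem of semiparametric theory.

1. We differentiate the policy and the kernel along an arbitrary regular submodel. Their derivatives are differences of conditional expectations of the score, given one transition chosen at random. The score is never decomposed over time, and no extension from special submodels is needed.

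2. We establish efficiency by writing down one submodel whose score is the proposed influence function. It is then unnecessary to know what the other scores are.

3. We obtain the bias of the one-step estimator as an exact identity from two changes of measure. This replaces the three lemmas behind the original von Mises expansion.

As an application, we recover the normalized-reward EIF in Theorem 4 of VBK. Their identification results and example-specific calculations are neither used nor reproved.

Section 2 fixes the model and the target. Sections 3 and 4 state the main results, and Section 5 treats normalization. Complete proofs are in the appendix.

### 1.2 Related work

**Inference for IRL and Markov models.** The model, the conditions, the estimator, and the influence-function formulas below are due to VBK, and we know of no other proof of their theorems. A uniform time index appears in their paper as a step in a Hellinger inequality. Here it carries the whole derivative calculation. Earlier efficiency results for Markov chains and off-policy evaluation include Greenwood and Wefelmeyer (1995) and Kallus and Uehara (2022).

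**Pathwise differentiation.** Our ingredients are classical, and our contribution is to assemble them into a shorter route. The score of a statistic is the conditional expectation of the full score (Le Cam and Yang, 1988; Pollard, 2013). Lemma 1 is a version of this fact for bounded densities. It is also a uniform form of the rule for differentiating expectations in Ibragimov and Has'minskii (1981, Section I.7); compare Fithian and Ting (2017, Lemma 3). Differentiating a nuisance function and then applying a chain rule follows van der Vaart (1991) and Newey (1994). Luedtke and Chung (2024) and Luedtke (2024), who treat conditional densities in this way, are the closest precedents for our approach.

The fact that a Lipschitz bound upgrades a directional derivative to a Hadamard derivative is standard (Shapiro, 1990). The dense-score argument used by VBK, and more recently by Chen, Kennedy, and Balakrishnan (2026), applies this idea to laws. We apply it to the nuisance functions, for which the Lipschitz bound is already a hypothesis. Submodels built from truncated, recentered perturbations are also a standard device; see Bickel et al. (1993) for background.

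**Debiased machine learning.** Corrections based on Riesz representers follow Chernozhukov, Newey, and Singh (2022). Our passage from the bias identity to asymptotic normality is the usual sample-splitting argument (Chernozhukov et al., 2018), as it is in VBK.

## 2 Problem setup

### 2.1 Observed data and statistical model

Let $\mathcal S$ be a state space with a finite measure $\mu$, let $\mathcal A$ be a finite action set, and let $\lambda$ be the product of counting measure on $\mathcal A$ with $\mu$. The data are $n$ independent copies of a trajectory $O=(S_0,A_0,\ldots,S_{T-1},A_{T-1},S_T)$ of fixed length $T$. Under a law $\mathbb P$, the trajectory has density

$$
p(o)=\rho_{\mathrm{in}}(s_0)\prod_{t=0}^{T-1}\pi(a_t\mid s_t)\,k(s_{t+1}\mid a_t,s_t).
$$

Let $U$ be uniform on $\{0,\ldots,T-1\}$ and independent of $O$, and set

$$
(S,A,S'):=(S_U,A_U,S_{U+1}).
$$

This triple follows the pooled transition law of VBK. Write $\rho$ for the density of $S$. Because $U=0$ with probability $1/T$, we have $\rho_{\mathrm{in}}\le T\rho$.

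Fix $0<c<C<\infty$ and $0<\eta<|\mathcal A|^{-1}$. The model $\mathfrak M_T$ consists of the laws above for which, almost everywhere,

$$
c<\rho<C,\qquad c<k<C,\qquad \pi>\eta .
$$

A subscript $0$ marks the true law $\mathbb P_0$ and its components. One assumption is in force throughout.

**(A1)** (*Bounded positivity*) The true law satisfies these bounds with some constants $c_0>c$, $C_0<C$, and $\eta_0>\eta$ in place of $c$, $C$, and $\eta$.

We write $E_0$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the expectation, inner product, and $L^2$ norm under the true law of $(O,U)$. Functions of $(a,s)$ or $(s',a,s)$ are evaluated at $(A,S)$ or $(S',A,S)$ unless other arguments are shown. This single norm covers both the trajectory and pooled norms of VBK.

### 2.2 Statistical objective

Let $\mathcal H=L^\infty(\lambda)$, and let $\mathcal K$ be the set of bounded transition densities. Given a map $(r,k)\mapsto m(\cdot,r,k)$ from $\mathcal H\times\mathcal K$ to $L^2(\mu)$, the target is $\psi_0=\Psi(\mathbb P_0)$, where

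$$
\Psi(\mathbb P):=E_{\mathbb P}\{m(S_0,r_{\mathbb P},k_{\mathbb P})\},\qquad r_{\mathbb P}:=\log\pi_{\mathbb P}.
$$

For example, $m(s,r,k)$ may be the discounted value of a fixed policy started at $s$, under reward $r$ and kernel $k$.

A *regular submodel* with *score* $\ell=\ell(O)\in L^2$ is a path $\{\mathbb P_\varepsilon\}\subset\mathfrak M_T$ through $\mathbb P_0$ such that

$$
\frac{\sqrt{p_\varepsilon}-\sqrt{p_0}}{\varepsilon}\longrightarrow\frac12\ell\sqrt{p_0}\qquad(\varepsilon\to0)
\tag{1}
$$

in $L^2$ of the dominating measure. Scores have mean zero, since each $\sqrt{p_\varepsilon}$ has norm one. The target is *pathwise differentiable* with *gradient* $\chi$ if $\chi(O)$ is centered and square-integrable and

$$
\frac{d}{d\varepsilon}\Psi(\mathbb P_\varepsilon)\Big|_{\varepsilon=0}=\langle\chi,\ell\rangle
$$

along every regular submodel. The EIF is the unique gradient in the closed linear span of the scores, and its variance is the efficiency bound.

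## 3 Efficient influence function

Let $T_{\mathcal H}$ be the space of square-integrable functions of $(A,S)$. Let $T_{\mathcal K}$ be the space of square-integrable functions $b$ of $(S',A,S)$ with $E_0(b\mid A,S)=0$. For $x=(h,b)\in T_{\mathcal H}\times T_{\mathcal K}$, put $\|x\|=\|h\|+\|b\|$.

Call $x$ *feasible* if it is bounded and $b\ge-1$. By (A1), the map $x\mapsto(r_0+h,(1+b)k_0)$ takes the feasible pairs onto $\mathcal H\times\mathcal K$. For such pairs, write

$$
m_x:=m\{\cdot,r_0+h,(1+b)k_0\},\qquad F(x):=E_0\{m_x(S_0)\}.
$$

The smoothness conditions of VBK read as follows in this notation.

**(C1)** (*Functional differentiability*) There is a linear functional $D$ on $T_{\mathcal H}\times T_{\mathcal K}$ such that $F(\varepsilon x)-F(0)=\varepsilon D(x)+o(\varepsilon)$ for each bounded $x$.

**(C2)** (*Continuity of the derivative*) The functional $D$ is continuous.

**(C3)** (*Lipschitz continuity*) For each finite $M>\|r_0\|_\infty+\|k_0\|_\infty$, there are $\delta,L>0$ such that $x\mapsto m_x\in L^2(\mu)$ is $L$-Lipschitz on the feasible pairs with $\|x\|<\delta$ and $\|r_0+h\|_\infty+\|(1+b)k_0\|_\infty\le M$.

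VBK express $D$ as the mean of state-valued partial derivatives, but only the mean enters their results. By (C2), there are unique Riesz representers $\alpha_0\in T_{\mathcal H}$ and $\beta_0\in T_{\mathcal K}$ with

$$
D(h,b)=\langle\alpha_0,h\rangle+\langle\beta_0,b\rangle .
\tag{2}
$$

**Theorem 1** (Pathwise differentiability; VBK, Theorem 3). *If (A1) and (C1)–(C3) hold, then $\Psi$ is pathwise differentiable at $\mathbb P_0$ and has EIF*

$$
\begin{aligned}
\chi_0(O)={}&m(S_0,r_0,k_0)-\psi_0\\
&+\frac1T\sum_{t=0}^{T-1}\Big\{\alpha_0(A_t,S_t)-\sum_{a}\pi_0(a\mid S_t)\alpha_0(a,S_t)+\beta_0(S_{t+1},A_t,S_t)\Big\}.
\end{aligned}
$$

*Moreover, $\chi_0$ is the score of a regular submodel.*

The formula has a simple origin. Along any regular submodel, $\log\pi$ has derivative $E_0(\ell\mid A,S)-E_0(\ell\mid S)$, and $k/k_0$ has derivative $E_0(\ell\mid S',A,S)-E_0(\ell\mid A,S)$. Substituting these into (2) gives the term in braces at the random time $U$. Averaging over $U$ gives the sum over $t$.

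## 4 Debiased estimation and inference

### 4.1 The estimator

Let $r_n\in\mathcal H$, $k_n\in\mathcal K$, $\alpha_n$, and $\beta_n$ be nuisance estimators, with $\int\beta_n(s',a,s)k_n(s'\mid a,s)\,\mu(ds')=0$. Define

$$
\varphi_{r,\alpha,\beta}(s',a,s):=\alpha(a,s)-\sum_{\tilde a}e^{r(\tilde a,s)}\alpha(\tilde a,s)+\beta(s',a,s),
$$

and write $\varphi_n$ and $\varphi_0$ for this function at the estimated and true nuisances. The one-step estimator of VBK is

$$
\psi_n:=\frac1n\sum_{i=1}^n\Gamma_n(O_i),\qquad
\Gamma_n(O):=m(S_0,r_n,k_n)+\frac1T\sum_{t=0}^{T-1}\varphi_n(S_{t+1},A_t,S_t).
$$

### 4.2 Asymptotic theory

The bias of the estimator has a closed form. For $(r,k)\in\mathcal H\times\mathcal K$, set

$$
h=r-r_0,\qquad b=k/k_0-1,\qquad \operatorname{Rem}(r,k):=F(h,b)-F(0)-D(h,b).
$$

**Theorem 2** (Exact von Mises expansion). *Let $\alpha\in T_{\mathcal H}$, and let $\beta$ be square-integrable with $\int\beta(s',a,s)k(s'\mid a,s)\,\mu(ds')=0$. Then*

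$$
\begin{aligned}
&E_0\{m(S_0,r,k)+\varphi_{r,\alpha,\beta}\}-\psi_0\\
&\qquad=\operatorname{Rem}(r,k)-\langle\alpha-\alpha_0,h\rangle-\langle\beta-\beta_0,b\rangle-\langle\alpha,e^h-1-h\rangle .
\end{aligned}
\tag{3}
$$

*The last term is at most $\frac12\|\alpha\|_\infty e^{\|h\|_\infty}\|h\|^2$ in absolute value.*

Applying Cauchy–Schwarz to the term in $b$ gives Theorem 5 of VBK. Their remaining conditions make each term of (3) negligible.

**(C4)** (*Sample splitting and nuisance range*) The nuisance estimators are independent of $O_1,\ldots,O_n$. For a fixed $M<\infty$, the event $\|r_n\|_\infty+\|\alpha_n\|_\infty<M$ has probability tending to one.

**(C5)** (*Consistency and rates*)

- (a) $\|m(S_0,r_n,k_n)-m(S_0,r_0,k_0)\|+\|\varphi_n-\varphi_0\|=o_P(1)$.
- (b) $\|r_n-r_0\|_{L^2(\lambda)}=o_P(n^{-1/4})$ and $\|r_n-r_0\|\,\|\alpha_n-\alpha_0\|=o_P(n^{-1/2})$.
- (c) $\|k_n/k_0-1\|\,\|\beta_n-\beta_0\|=o_P(n^{-1/2})$ and $\operatorname{Rem}(r_n,k_n)=o_P(n^{-1/2})$.

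VBK also assume $\chi_0\in L^2$, which is already part of Theorem 1.

**Theorem 3** (Asymptotic linearity and efficiency; VBK, Theorem 6). *If (A1) and (C1)–(C5) hold, then*

$$
\psi_n-\psi_0=\frac1n\sum_{i=1}^n\chi_0(O_i)+o_P(n^{-1/2}),\qquad
\sqrt n(\psi_n-\psi_0)\rightsquigarrow N(0,\|\chi_0\|^2).
$$

*The limiting variance is the efficiency bound for $\psi_0$ in $\mathfrak M_T$.*

## 5 Application to normalized rewards

The same calculation handles targets defined through a normalized reward. Fix a reference policy $\nu$, an anchor $g\in L^\infty(\mu)$, and a discount factor $\gamma\in[0,1)$. Write $\nu f(s)=\sum_a\nu(a\mid s)f(a,s)$. Let $q_{r,k}$ be the unique bounded solution of the Bellman equation

$$
q(a,s)=r(a,s)-g(s)+\gamma\int\nu q(s')\,k(s'\mid a,s)\,\mu(ds').
\tag{4}
$$

It exists, and $\|q_{r,k}\|_\infty\le\|r-g\|_\infty/(1-\gamma)$, because the right side is a $\gamma$-contraction in supremum norm. The normalized reward is $\bar r_{r,k}=g+(I-\nu)q_{r,k}$. Write $q_0$ and $\bar r_0$ for these functions at $(r_0,k_0)$.

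**Theorem 4** (Normalized rewards; VBK, Theorem 4). *Assume (A1), and let $m(s,r,k)=\tilde m(s,\bar r_{r,k},k)$. Suppose $\tilde m$ satisfies (C1)–(C3) around $(\bar r_0,k_0)$, with representers $\tilde\alpha_0$ and $\tilde\beta_0$. Then exactly one $\alpha_0\in T_{\mathcal H}$ solves*

$$
\langle\alpha_0,f-\gamma\,\nu f(S')\rangle=\langle\tilde\alpha_0,f-\nu f(S)\rangle\qquad\text{for all }f\in T_{\mathcal H}.
\tag{5}
$$

*The conclusions of Theorem 1 hold with this $\alpha_0$ and with*

$$
\beta_0(s',a,s)=\tilde\beta_0(s',a,s)+\alpha_0(a,s)\{r_0(a,s)-g(s)+\gamma\,\nu q_0(s')-q_0(a,s)\}.
$$

## 6 Conclusion

Efficiency of debiased IRL can be proved without analyzing the dependence between transitions. Time homogeneity makes the policy and the kernel conditional densities of one randomly chosen transition, and bounded positivity makes those densities differentiable in $L^2$. This part of the argument does not involve the target, so it can be reused for other functionals of the policy and the kernel, as Section 5 illustrates.

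---

# Appendix

## A Proofs for Section 3

We use two consequences of dominated convergence. First, for $f\in L^2$, the truncation

$$
[f]_\varepsilon:=f\,\mathbb 1\{|f|\le|\varepsilon|^{-1/2}\}
$$

converges to $f$ in $L^2$, while $\varepsilon[f]_\varepsilon\to0$ uniformly. Second, if $Y_\varepsilon\to Y$ in $L^2$ and uniformly bounded variables $W_\varepsilon$ converge in probability to $W$, then $W_\varepsilon Y_\varepsilon\to WY$ in $L^2$. We call such $W_\varepsilon$ *bounded multipliers*.

**Lemma 1** (Differentiation of bounded densities). *Consider a regular submodel with score $\ell$. Let $X$ be a function of $(O,U)$ that has, under each $\mathbb P_\varepsilon$, a density $f_\varepsilon\le B$ with respect to a finite measure $\zeta$. Then*

$$
\frac{f_\varepsilon-f_0}{\varepsilon}\longrightarrow f_0\,E_0(\ell\mid X=\cdot)\qquad\text{in }L^2(\zeta).
$$

*Proof.* Regard $p_\varepsilon$ as the density of $(O,U)$, with the uniform law as the dominating measure for $U$. Let $d_\varepsilon$ be the left side of (1). Both $[\ell]_\varepsilon\sqrt{p_0}$ and $[\ell]_\varepsilon\sqrt{p_\varepsilon}=[\ell]_\varepsilon\sqrt{p_0}+\varepsilon[\ell]_\varepsilon d_\varepsilon$ converge to $\ell\sqrt{p_0}$ in $L^2$ of the dominating measure. Hence both terms in braces tend to zero in that space in the identity

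$$
\frac{p_\varepsilon-p_0}{\varepsilon}-\ell p_0
=\sqrt{p_\varepsilon}\,\Big\{d_\varepsilon-\tfrac12[\ell]_\varepsilon\sqrt{p_0}\Big\}
+\sqrt{p_0}\,\Big\{d_\varepsilon+\tfrac12[\ell]_\varepsilon\sqrt{p_\varepsilon}-\ell\sqrt{p_0}\Big\}.
$$

Multiply by $v(X)$, where $\|v\|_{L^2(\zeta)}\le1$, and integrate. The left side becomes

$$
\int v\,\Big\{\frac{f_\varepsilon-f_0}{\varepsilon}-f_0\,E_0(\ell\mid X=\cdot)\Big\}\,d\zeta .
$$

By Cauchy–Schwarz, the right side is $o(1)$ uniformly in $v$, because $\int v(X)^2p_\varepsilon=\int v^2f_\varepsilon\,d\zeta\le B$ for every $\varepsilon$, including $0$. Take the supremum over $v$. ∎

*Proof of Theorem 1.* Since $\rho_{0,\mathrm{in}}\le TC$, the variable $m_0(S_0)$ is square-integrable. By the definition of $U$,

$$
\chi_0=E_0\big\{m_0(S_0)-\psi_0+\alpha_0-E_0(\alpha_0\mid S)+\beta_0\,\big|\,O\big\},
\tag{6}
$$

so $\chi_0$ is centered and square-integrable. Fix any regular submodel, with score $\ell$.

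**Derivatives of the nuisances.** By time homogeneity, $S$, $(A,S)$, and $(S',A,S)$ have densities $\rho_\varepsilon$, $\rho_\varepsilon\pi_\varepsilon$, and $\rho_\varepsilon\pi_\varepsilon k_\varepsilon$. These lie between fixed positive constants. Let $w_1,w_2,w_3$ be their ratios to the corresponding densities at $\varepsilon=0$. By Lemma 1, $(w_j-1)/\varepsilon$ converges in $L^2$ to the conditional expectation of $\ell$ given the $j$th statistic.

The nuisance perturbation is the feasible pair $x_\varepsilon=(h_\varepsilon,b_\varepsilon)$, where

$$
h_\varepsilon=r_\varepsilon-r_0=\log w_2-\log w_1,\qquad
b_\varepsilon=\frac{k_\varepsilon}{k_0}-1=\frac{w_3-w_2}{w_2}.
$$

The factors $1/w_2$ and $(\log w_j)/(w_j-1)$, the latter read as $1$ at $w_j=1$, are bounded multipliers tending to $1$. Therefore $x_\varepsilon/\varepsilon\to\dot x=(\dot h,\dot b)$ in $T_{\mathcal H}\times T_{\mathcal K}$, with

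$$
\dot h=E_0(\ell\mid A,S)-E_0(\ell\mid S),\qquad
\dot b=E_0(\ell\mid S',A,S)-E_0(\ell\mid A,S).
\tag{7}
$$

**Chain rule.** Take $L$ from (C3) with $M=1+\sup_\varepsilon(\|r_0+h_\varepsilon\|_\infty+\|k_\varepsilon\|_\infty)<\infty$. For a fixed $\sigma\ne0$, the direction $y=x_\sigma/\sigma$ is bounded. For all small $\varepsilon$, condition (C3) thus applies to $x_\varepsilon$ and $\varepsilon y$, and gives

$$
|F(x_\varepsilon)-F(\varepsilon y)|\le\sqrt{TC}\,L\,\|x_\varepsilon-\varepsilon y\|.
$$

Together with (C1), this implies

$$
\limsup_{\varepsilon\to0}\Big|\frac{F(x_\varepsilon)-F(0)}{\varepsilon}-D(y)\Big|\le\sqrt{TC}\,L\,\|\dot x-y\|.
$$

As $\sigma\to0$, we have $y\to\dot x$, so by (C2) the difference quotient converges to $D(\dot x)$. Now write

$$
\frac{\Psi(\mathbb P_\varepsilon)-\psi_0}{\varepsilon}
=\int m_{x_\varepsilon}\frac{\rho_{\varepsilon,\mathrm{in}}-\rho_{0,\mathrm{in}}}{\varepsilon}\,d\mu+\frac{F(x_\varepsilon)-F(0)}{\varepsilon}.
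$$

Both factors in the integral converge in $L^2(\mu)$: the first by (C3), and the second by Lemma 1 with $X=S_0$ and $B=TC$. Hence

$$
\frac{d}{d\varepsilon}\Psi(\mathbb P_\varepsilon)\Big|_{\varepsilon=0}
=\langle m_0(S_0),\ell\rangle+\langle\alpha_0,\dot h\rangle+\langle\beta_0,\dot b\rangle .
\tag{8}
$$

**The gradient.** Substitute (7) into (8). Conditional expectation is self-adjoint and $E_0(\beta_0\mid A,S)=0$, so the derivative equals

$$
\langle m_0(S_0)+\alpha_0-E_0(\alpha_0\mid S)+\beta_0,\ \ell\rangle .
$$

Since $\ell$ is a centered function of $O$, this is $\langle\chi_0,\ell\rangle$ by (6). Thus $\chi_0$ is a gradient.

**A submodel with score $\chi_0$.** The functions

$$
u_1=m_0-\psi_0,\qquad u_2=\{\alpha_0-E_0(\alpha_0\mid S)\}/T,\qquad u_3=\beta_0/T
$$

have mean zero under $\rho_{0,\mathrm{in}}$, $\pi_0(\cdot\mid s)$, and $k_0(\cdot\mid a,s)$, respectively. Let $u_{j,\varepsilon}$ be $[u_j]_\varepsilon$ minus its mean under the same distribution. Centering is an $L^2$ contraction, so $u_{j,\varepsilon}\to u_j$ in $L^2$, with $u_1$ evaluated at $S_0$. Also $|\varepsilon u_{j,\varepsilon}|\le2|\varepsilon|^{1/2}$. For small $\varepsilon$, the densities

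$$
\rho_{\varepsilon,\mathrm{in}}=(1+\varepsilon u_{1,\varepsilon})\rho_{0,\mathrm{in}},\qquad
\pi_\varepsilon=(1+\varepsilon u_{2,\varepsilon})\pi_0,\qquad
k_\varepsilon=(1+\varepsilon u_{3,\varepsilon})k_0
$$

therefore define a trajectory law $\mathbb P_\varepsilon$. Its likelihood ratio is $\Lambda_\varepsilon=\prod_{i=0}^{2T}(1+\varepsilon Y_{i,\varepsilon})$, where the $Y_{i,\varepsilon}$ list $u_{1,\varepsilon}(S_0)$ and the values of $u_{2,\varepsilon}$ and $u_{3,\varepsilon}$ at the $T$ transitions.

Every factor tends to $1$ uniformly, and hence so do $\Lambda_\varepsilon$ and $\rho_\varepsilon/\rho_0=E_0(\Lambda_\varepsilon\mid S=\cdot)$. By the slack in (A1), $\mathbb P_\varepsilon\in\mathfrak M_T$ for small $\varepsilon$.

Each $Y_{i,\varepsilon}$ converges in $L^2$, because the law of the transition at a fixed time is at most $T$ times the law at time $U$. The limits sum to $\chi_0$. Telescoping the product gives

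$$
\frac{\sqrt{\Lambda_\varepsilon}-1}{\varepsilon}
=\frac{1}{1+\sqrt{\Lambda_\varepsilon}}\sum_{i=0}^{2T}Y_{i,\varepsilon}\prod_{j<i}(1+\varepsilon Y_{j,\varepsilon})
\longrightarrow\frac12\chi_0\qquad\text{in }L^2 .
$$

This is (1) with $\ell=\chi_0$. The gradient $\chi_0$ is therefore a score, and so it is the EIF. ∎

## B Proofs for Section 4

*Proof of Theorem 2.* Since $e^r=\pi_0e^h$ and $k=(1+b)k_0$,

$$
E_0\sum_ae^{r(a,S)}\alpha(a,S)=\langle\alpha,e^h\rangle,\qquad \langle\beta,1+b\rangle=0 .
$$

Thus $E_0\varphi_{r,\alpha,\beta}=\langle\alpha,1-e^h\rangle-\langle\beta,b\rangle$. Adding

$$
E_0\{m(S_0,r,k)\}-\psi_0=\operatorname{Rem}(r,k)+\langle\alpha_0,h\rangle+\langle\beta_0,b\rangle
$$

gives (3). The stated bound follows from $|e^z-1-z|\le e^{|z|}z^2/2$. ∎

*Proof of Theorem 3.* Let $E_0$ and $\|\cdot\|$ treat the nuisance estimators as fixed. Work on the event that the bound in (C4) holds and the norms in (C5a) are finite. This event has probability tending to one, and on it $\beta_n$ is square-integrable. With $\Delta_n=\Gamma_n-\psi_0-\chi_0$,

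$$
\psi_n-\psi_0-\frac1n\sum_{i=1}^n\chi_0(O_i)
=\frac1n\sum_{i=1}^n\{\Delta_n(O_i)-E_0\Delta_n\}+E_0\Delta_n .
$$

We have $\Delta_n=m(S_0,r_n,k_n)-m_0(S_0)+E_0(\varphi_n-\varphi_0\mid O)$, so $\|\Delta_n\|=o_P(1)$ by Jensen's inequality and (C5a). Given the nuisance estimators, the centered average has variance at most $\|\Delta_n\|^2/n$. It is therefore $o_P(n^{-1/2})$ by the conditional Chebyshev inequality.

The bias $E_0\Delta_n$ is (3) at the estimated nuisances. Its first three terms are $o_P(n^{-1/2})$ by Cauchy–Schwarz and (C5b)–(C5c). By (C4), the fourth is $O_P(\|r_n-r_0\|^2)$, and

$$
\|r_n-r_0\|^2\le C\|r_n-r_0\|_{L^2(\lambda)}^2=o_P(n^{-1/2}).
$$

This proves the expansion. The central limit theorem gives the normal limit, and Theorem 1 identifies its variance as the efficiency bound. ∎

## C Proofs for Section 5

*Proof of Theorem 4.* Define $Kf=E_0\{\nu f(S')\mid A,S\}$ on $T_{\mathcal H}$. By (A1), $I-\nu$ is bounded on $T_{\mathcal H}$, and

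$$
\|Kf\|_\infty\le C\|f\|_{L^1(\lambda)}\le\frac{C}{c\eta}\|f\|.
$$

Since $K$ does not increase the supremum norm, its powers are uniformly bounded on $T_{\mathcal H}$. Hence $\mathcal T=I-\gamma K$ has the bounded inverse $\sum_{j\ge0}\gamma^jK^j$. Equation (5) says that $\mathcal T^*\alpha_0=(I-\nu)^*\tilde\alpha_0$, and so it has exactly one solution.

Fix a regular submodel, with $h_\varepsilon,b_\varepsilon,\dot h,\dot b$ as in Appendix A. The functions $q_\varepsilon=q_{r_\varepsilon,k_\varepsilon}$ are uniformly bounded, and subtracting two copies of (4) gives

$$
\mathcal T(q_\varepsilon-q_0)=h_\varepsilon+\gamma E_0\{b_\varepsilon\,\nu q_\varepsilon(S')\mid A,S\}.
$$

The right side tends to zero in $L^2$, so $q_\varepsilon\to q_0$ in $L^2$. By (A1), $\nu q_\varepsilon(S')$ is then a bounded multiplier tending to $\nu q_0(S')$. Dividing by $\varepsilon$ shows that $(q_\varepsilon-q_0)/\varepsilon\to\dot q$ in $L^2$, where

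$$
\mathcal T\dot q=\dot h+\gamma E_0\{\dot b\,\nu q_0(S')\mid A,S\}.
$$

The pairs $((I-\nu)(q_\varepsilon-q_0),b_\varepsilon)$ are thus uniformly bounded feasible perturbations of $(\bar r_0,k_0)$, with derivative $((I-\nu)\dot q,\dot b)$. These are the only properties of $x_\varepsilon$ used in the chain rule of Appendix A. Applying that rule to $\tilde m$, and then (5) with $f=\dot q$, gives

$$
\begin{aligned}
\frac{d}{d\varepsilon}\Psi(\mathbb P_\varepsilon)\Big|_{\varepsilon=0}
&=\langle m_0(S_0),\ell\rangle+\langle\tilde\alpha_0,(I-\nu)\dot q\rangle+\langle\tilde\beta_0,\dot b\rangle\\
&=\langle m_0(S_0),\ell\rangle+\langle\alpha_0,\dot h\rangle+\langle\tilde\beta_0+\gamma\alpha_0\,\nu q_0(S'),\dot b\rangle .
\end{aligned}
$$

By (4), the square-integrable variable $\gamma\alpha_0\,\nu q_0(S')$ has conditional mean $\alpha_0(q_0-r_0+g)$ given $(A,S)$. Subtracting this mean leaves the last inner product unchanged and produces the stated $\beta_0\in T_{\mathcal K}$. Hence (8) holds, and the last two parts of the proof of Theorem 1 apply without change. ∎
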